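# A SUPERPOLYNOMIAL LOWER BOUND FOR GRADIENT PROJECTION THAT SURVIVES PERTURBATION OF THE DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that perturbing the data does not make the gradient projection method efficient for nonconvex quadratic programming. For every large $n$, a quadratic program on $[0,1]^n$ with Hessian norm between 2 and 3 is constructed, together with a starting point. The objective may be perturbed by any function whose gradient has size and Lipschitz constant at most $n^{-36}$. With step lengths at most $1/2$, the method then either fails to converge to a local minimizer or needs $n^{\Omega(\log n/\log\log n)}$ iterations to come within distance $1/4$ of its limit. The same holds for cyclic coordinate versions. For a second program, any local minimizer reached from the given start is degenerate to superpolynomial accuracy, under every such perturbation.

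## 1. Introduction

Let $Q$ be a symmetric $n\times n$ matrix, $c$ a vector and $\psi$ a small function representing a perturbation of the data. We seek a local minimizer of the problem

$$\text{Minimize } f(x)=\tfrac12x^{\top}Qx+c^{\top}x+\psi(x)\quad\text{subject to } x\in[0,1]^n. \tag{1}$$

The simplest iteration for (1) that inverts no matrix is gradient projection:

$$x_i^{(k+1)}=\Pi\big(x_i^{(k)}-h_i^{(k)}\,\partial_if(x^{(k)})\big)\qquad(i=1,\dots,n), \tag{2}$$

where $\Pi$ is the projection onto $[0,1]$.

Mine, Ohno and Noda [11] proposed an inverse-free iteration as a practical way of finding local minima. They proved local convergence, with a rate governed by the least singular value of the Hessian of a Lagrangian with squared slack variables. The theory of (2) is similar: near a nondegenerate minimizer it identifies the active bounds in finitely many steps [3]. Such hypotheses are usually justified by the fact that almost every perturbed problem is nondegenerate [13].

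The quantitative form of this justification is smoothed analysis [12]. After a random perturbation of size $\sigma$, is the number of iterations polynomial in $n$ and $1/\sigma$? Is the minimizer found well conditioned?

For (2) both answers are negative. Moreover, the examples below withstand every sufficiently small perturbation, random or not, so no choice of distribution helps. The reason is that a quadratic program can make the iteration measure the perturbation and cancel it.

In the worst case, finding a local minimizer of a quadratic over a polytope is NP-hard [1], and finding a Kuhn–Tucker point on the cube is CLS-complete [6]. These results concern exact data. Du et al. [5] showed that gradient descent can take exponential time from a random starting point, again for an unperturbed objective. Cortild and Cartis [4] obtained favourable smoothed bounds for convex and gradient-dominated problems. In discrete local search, the single-flip method for max-cut has polynomial smoothed complexity when all weights of the complete graph are perturbed [2], whereas the three-flip method can be superpolynomial on general graphs [10].

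Several ingredients of the construction are borrowed. Repeating a subproblem goes back to Klee and Minty [8]. Gates with decreasing weights are built from quadratic terms in [6], and symmetric networks as descent systems appear in [7]. Successive approximation, zeroing a comparator, and waiting for a latch to leave a metastable state (see [9]) are standard in circuit design. The new step is to nest these devices so that each scale cancels the perturbation for all smaller scales.

## 2. The Main Theorem

Denote the maximum norm by $\|\cdot\|$. A function $\psi\in C^1([0,1]^n)$ is called *admissible* if

$$\|\nabla\psi(x)\|\le n^{-36},\qquad \|\nabla\psi(x)-\nabla\psi(x')\|\le n^{-36}\|x-x'\| \tag{3}$$

for all $x,x'$ in the cube. The step lengths are called *admissible* if the following conditions hold:

(a) $0\le h_i^{(k)}\le1/2$.

(b) The iterations can be divided into consecutive finite *rounds*, in each of which the step lengths of every coordinate have a sum between $1$ and $n$.

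This covers ordinary gradient projection with any steps in $(0,1/2]$ whose sum diverges. It also covers cyclic coordinate and block coordinate descent with a constant step in $(0,1/2]$. Put

$$K_n=n^{\log n/(5\log\log n)}.$$

**Theorem.** For every sufficiently large $n$ there are a point $x^{(0)}\in[0,1]^n$ and two pairs $(Q,c)$, each with $2\le\|Q\|_2\le3$ and $\|c\|\le1$, having the following property. Let $\psi$ and the step lengths be admissible, and let $\bar x$ be a local minimizer of (1) that is an accumulation point of the sequence (2). Then:

(i) For the first pair, $\|x^{(k)}-\bar x\|\ge1/4$ for all $k\le K_n$, and the set of active bounds changes at least $K_n$ times.

(ii) For the second pair, $0<\bar x_i\le1/K_n$ for some $i$.

The variables will be arranged in levels, each about $n^3$ times smaller than the preceding one. A level first cancels, by bisection, the unwanted forces on all deeper variables. It then makes the next level run about $\sqrt n$ times. Bisection needs only $O(\log n)$ variables for each variable corrected, so there is room for order $\log n/\log\log n$ levels.

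## 3. Preliminaries

Throughout, $n$ is large, $t_+=\max(t,0)$, and the constants in $O(\cdot)$ are absolute. A superscript $+$ denotes the next iterate. Time after a given iterate is counted in complete rounds. Put

$$\eta=1/n,\qquad\theta=\eta^3,\qquad s=\eta^{25},\qquad\nu=\eta^{35},\qquad T=n^{22}.$$

### Switches

**Lemma 1.** Let $u\ge0$ obey $u^+=(u-hd(u-v))_+$, where $d\in[0.9,1]$ is fixed and $v$ varies in $[v_1,v_2]$. The distance from $u$ to $[(v_1)_+,(v_2)_+]$ never increases and is at least halved in every round. If $v_2<0$, then $u$ falls by at least $0.9|v_2|$ per round until it is zero, and remains zero.

**Proof.** Before projection, the new value is $(1-hd)u+hdv$. The product of the factors $1-hd$ over a round is at most $e^{-0.9}<1/2$. The last assertion is immediate from (b). ∎

The lemma will also be used with only one of the bounds $v_1,v_2$.

A *switch* is a pair of variables $a,b\in[0,2]$ obeying

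$$a^+=(a-h_a(r+\alpha))_+,\qquad b^+=(b-h_b(r+\beta))_+,\qquad r=a+b-1,$$

where $\alpha,\beta$ may vary with the iterate. The variable $a$ is its *slack*.

**Lemma 2.** (i) While $\alpha,\beta\ge-\Phi$, the inequality $r\le\Phi$ is preserved. While $\alpha,\beta\le\Phi$, the inequality $r\ge-\Phi$ is preserved.

(ii) Let $|\alpha_0|\le0.1$, $0<\varphi\le1$ and $0\le\gamma\le1$. Consider an interval of iterates on which

$$\alpha\ge\alpha_0,\qquad\beta\le\alpha_0-\varphi-\gamma b.$$

If $\gamma>0$, assume also that $a\le1-\alpha_0$ initially. Then $b$ never falls below the initial value of $b-(r+\alpha_0)_+$. The state

$$a=0,\qquad b\ge1-\alpha_0$$

is preserved on the interval. It is reached within $O(1/\varphi)$ rounds, and within $O(\gamma^{-1}\log(2/\varphi))$ rounds if $\gamma>0$. The same holds with the two variables exchanged.

**Proof.** (i) If $r\le\Phi$, each variable increases by at most its step length times $\Phi-r$. Since $h_a+h_b\le1$, we get $r^+\le\Phi$. For the second assertion, use $r^+\ge r-(h_a+h_b)(r+\Phi)$.

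(ii) Lower $b$ or raise $a$ to obtain a pair $(a',b')$ for which $p=a'+b'-1+\alpha_0$ vanishes. If $\gamma>0$, then $b'\ge0$. Let this pair evolve by

$$a'^+=(a'-h_ap)_+,\qquad b'^+=b'+h_b(\varphi+\gamma b'-p).$$

By induction, $a\le a'$, $b\ge b'$ and $0\le p\le\varphi+\gamma b'$. Hence $a'$ is nonincreasing and $b'$ is nondecreasing. Let $W$ be the total distance they have travelled. Since $p\ge0$, at least half of $W$ is due to $b'$. In particular $W=O(1)$.

Consider a round at whose end $a'>0$, and let $D$ be the value of $\varphi+\gamma b'$ at its beginning. Then $W$ grows by at least $D/4$ in this round. Otherwise $p$ would vary by less than $D/4$, so one of $p$ and $D-p$ would stay at least $D/4$, and the corresponding variable would move at least that far.

Since $D\ge\varphi+\gamma W/2$, the variable $a'$ vanishes within the stated times. From then on $a=0$ and $b\ge b'\ge1-\alpha_0$. If this state holds initially, then $a'=0$ from the outset. ∎

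In the application,

$$\alpha=e_a,\qquad\beta=e_b-F,\qquad|e_a|,|e_b|\le s,$$

and $F$ is called the *force* on the switch. A switch is *off* if $b=0$ and $a\ge1-2s$. It is *on* if $a=0$ and $b\ge1+2s$. For $6s\le\varphi\le0.1$ we obtain two rules, in which $r$ is taken at the beginning of the interval.

**Rule 1.** While $F\ge\varphi$, the switch turns on within $O(1/\varphi)$ rounds, and stays on if it is on. The variable $b$ falls by at most $r_+$.

**Rule 2.** While $F\le-\varphi$, the switch turns off within $O(1/\varphi+\log n)$ rounds, and stays off if it is off. The slack falls by at most $r_++\varphi$.

Rule 1 is lemma 2(ii) with $\alpha_0=-2s$. For rule 2, exchange the variables. The threshold $\varphi-s$ gives $b=0$, after which lemma 1 applies to $a$. The threshold $2s$ shows that the off state is preserved.

### The quadratic program

Put

$$B=\lceil10\log_2n\rceil,\qquad\rho=\lfloor\sqrt n\rfloor,\qquad J=\Big\lfloor\frac{\log n}{2\log(50B)}\Big\rfloor.$$

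There are levels $0,\dots,J$, each consisting of switches. The name of a switch also denotes its variable $b$. Let $V_j$ be the set of all variables of levels $j,\dots,J$, slacks included. Starting from $f_{J+1}=0$, define a quadratic function of $V_j$ by

$$f_j=\frac12\sum_{\text{switches of level }j}(a+b-1)^2-U_j+\theta^2f_{j+1}(x'/\theta), \tag{4}$$

where $x'$ is the vector of variables in $V_{j+1}$ and $U_j$ is given below.

For $u\in V_{j+1}$, write the derivative of the last term with respect to $u$, when all other variables vanish, as $d_uu-q_u$. The formulas below give $0.9\le d_u\le1$ and $0<q_u\le1.1\theta$.

**Stages.** A level $j<J$ executes a list of stages $l=1,\dots,L$. For each $u\in V_{j+1}$ in turn, the list contains $B$ *zeroing tests* followed by $B$ *measuring tests*. Every test has three stages, called *set*, *fire* and *check*. After all the tests come $\rho$ repetitions of three stages called *clear*, *load* and *run*.

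**Switches of level $j$.** These are:

- clock switches $z_1,\dots,z_{L+1}$ and $w_1,\dots,w_L$;
- a reference $R$, and a comparator $C_u$ for each $u\in V_{j+1}$;
- clamps $H_u$, $H'_u$ and $H_R$,, which hold down $u$, $C_u$ and $R$ respectively;
- for each test, a latch $Y$, two detectors $P,N$, and a marker $G$.

Clamps and markers are called *followers*. Each follower $X$ has a prescribed state $v_l^X$ in stage $l$, with $1$ meaning on and $0$ meaning off. Put $v_0^X=0$. A marker is prescribed on exactly in the stages after its test. Clamps are prescribed on, with these exceptions:

- $H'_u$ is off in the fire stages of the tests for $u$.
- $H_u$ and $H_R$ are off throughout the measuring tests for $u$.
- In a load stage, $H_u$ is off when $u$ is a slack of level $j+1$.
- In a run stage, every $H_u$ is off.

Each stage has a *signal* $S_l$. In a check stage, $S_l=P+N$ for that test. In a run stage, $S_l=z'/\theta$, where $z'$ is the last $z$-switch of level $j+1$. In all other stages, $S_l=1$.

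The *correction* for $u$ is

$$y_u=\sum_{d=1}^B2^{1-d}s\,(G_d-2P_d), \tag{5}$$

summed over its measuring tests in order. Define $y'_u$ in the same way from its zeroing tests.

For each test, let $C$ be its comparator and put $E=z_{\rm fire}-z_{\rm check}$. Put $w_0=1$, $\kappa_X=\eta^4$ for clamps and $\kappa_X=\eta^{19}$ for markers. Then

$$
\begin{aligned}
U_j={}&\eta^2\sum_{l=1}^{L+1}z_l\big(w_{l-1}-\tfrac12+\tfrac32z_l\big)
+\eta^{24}\sum_{l=1}^Lw_l\big(3z_l+S_l-\tfrac72\big)\\
&+\sum_{\text{followers}}\kappa_XX\Big(\sum_{l=1}^L(v_l^X-v_{l-1}^X)z_l-\tfrac12\Big)\\
&+\eta^5R(1-2H_R)+\sum_uu\,(y_u-10\theta H_u)\\
&+\sum_uC_u\Big(y'_u+\eta^4\Big(d_uu-\frac{q_uR}{1+\eta^5}\Big)-\eta^{33}R-\eta^5H'_u+\tfrac12\eta^6C_u\Big)\\
&+\sum_{\text{tests}}\Big(\eta^{20}Y\big(C+E-\tfrac32+\tfrac32Y\big)-\eta^{20}PC
+\eta^{19}P\big(Y-\tfrac45\big)+\eta^{21}N\big(\tfrac15-Y\big)\Big).
\end{aligned}\tag{6}
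$$

Level $J$ has one stage and only the three clock switches, so only the first line of (6) is present. Its signal is $S_1=1$ for part (i) of the theorem and $S_1=0$ for part (ii).

Counting gives $|V_J|=6$ and $|V_j|\le47B|V_{j+1}|+18\rho$. Consequently

$$|V_0|\le\rho(50B)^J\le n,\qquad\rho^J\ge K_n. \tag{7}$$

Take $f_0(3x)/9$, less its constant term, as the unperturbed objective. Add any remaining variables with linear coefficient $1$. At $x^{(0)}$ the slacks of level $0$ equal $1/3$ and all other variables vanish. The added variables always stay zero.

The matrix $Q$ consists of a $2\times2$ block of ones for each switch, plus a matrix with entries of modulus at most $3\eta^2$. The latter has absolute row sums at most $3\eta$. The bounds on $Q$ and $c$ follow.

Moreover, $x_i-\partial_if(x)<2/3$ whenever $0\le x\le2/3$. Hence all variables stay at most $2/3$, and $\Pi$ acts as $(\cdot)_+$.

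## 4. Proof of the Main Theorem

Assume throughout that an accumulation point $\bar x$ is a local minimizer.

Level $j$ will be studied after dividing all variables and derivatives by a *unit* $M$. This preserves the form of the iteration. The units that occur satisfy $\theta^j/4\le M\le\theta^j/2$. In these units, write the gradient of $f$ with respect to $V_j$ as $\nabla f_j+e$. Thus $e$ collects the effects of $\psi$ and of the preceding levels. The force on a switch $b$ of level $j$ is $\partial U_j/\partial b$.

Say that level $j$ is *started* at an iterate if (S1)–(S3) below hold. It *finishes* at the first subsequent iterate with $z_{L+1}\ge1/5$.

**(S1)** Initially all its switches are off, their slacks are at most $1+2s$, and the variables of $V_{j+1}$ vanish.

**(S2)** Until it finishes, $\|e\|\le s$, apart from two additional terms. The first is nonnegative, does not act on the slacks of level $j$, and vanishes after $T$ rounds. The second acts only on $z_{L+1}$ and is $O(\eta^{17})$.

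**(S3)** After $T$ rounds, and until it finishes, every switch of the preceding levels stays in a fixed state, on or off, in its own units. Their comparators and their clamps $H_u$ are off.

Level $0$ is started at $x^{(0)}$ with $M=1/3$.

In lemmas 3–6, level $j$ has been started, and all assertions refer to the time until it finishes. For switches of level $j$, the additional terms in (S2) are absorbed into the forces. The first can only lower a force, so lower bounds on forces will be used only after it has vanished.

**Lemma 3.** The variables of level $j$ are at most $2$, and those of $V_{j+1}$ are at most $2\theta$. After $2T$ rounds, $e$ stays within $\nu$ of a constant vector $e^*$.

**Proof.** Apply lemma 1 inductively, with $d=1$ and with $v$ equal to the variable minus its partial derivative. At level $j$ we have $v\le1+O(\eta)$. For $u\in V_{j+1}$, formulas (4) and (6) give $v\le1.1\theta+O(\eta\theta)$, since clamps only lower $v$. This proves the bounds.

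For the last assertion, return to the original scale. Let $\xi$ be the vector of positive variables of the preceding levels, and let $\zeta$ be the vector of variables in $V_j$. By (S3), the only entries of $Q$ joining $\xi$ to $\zeta$ come from corrections and run signals. They have modulus at most $\eta^{21}$.

The gradient with respect to $\xi$ therefore has the form $\xi-\Gamma(\xi,\zeta)$, where $\Gamma$ has Lipschitz constants at most $1/4$ in $\xi$ and $2\eta^{20}$ in $\zeta$. Extend $\nabla\psi$ outside the cube by projection, and let $\xi^*$ be the fixed point of $\Gamma(\cdot,0)$. Since $\|\zeta\|\le2M$,

$$\|\Gamma(\xi,\zeta)-\xi^*\|\le\tfrac14\|\xi-\xi^*\|+4\eta^{20}M.$$

As in lemma 1, any bound $D\ge16\eta^{20}M$ on $\|\xi-\xi^*\|$ persists, and improves to $3D/4$ after one round. Since $\log(1/M)=O(\log^2n)$, another $T$ rounds give $\|\xi-\xi^*\|=O(\eta^{20}M)$.

By (3), the subsequent variation of $e$, in the unit $M$, is $O(\eta^{40}+\eta^{36})\le\nu$. For $j=0$, (3) alone suffices. ∎

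Take $e^*$ to be one of these subsequent values of $e$. Its components are then at most $s$ in modulus, except the one at $z_{L+1}$.

Lemmas 1 and 2(i) give two further bounds for every switch of level $j$:

$$b\le1+s+(\sup F)_+,\qquad r\le O(\eta^2). \tag{8}$$

Thus a switch that is on has value $1+O(\eta^2)$. For latches, detectors and markers the error is $O(\eta^{19})$. The falls allowed by rules 1 and 2 will all be $O(\eta^2)$.

Say that stage $1$ *begins* when the level is started. For $l>1$, stage $l$ begins, and stage $l-1$ ends, when $z_l$ first reaches $1/5$.

**Lemma 4.** The clock has the following properties.

(a) $w_l$ is off until stage $l$ begins, and $z_{l+1}$ is off until $w_l$ reaches $2/5$.

(b) If $w_l$ has not yet reached $2/5$ and its slack is at least $0.9$, then stage $l$ cannot end within $100T$ rounds. In particular every stage lasts that long.

(c) Within $T$ rounds of the beginning of stage $l>1$, the switches $z_l,w_{l-1}$ are permanently on, and every follower is in its prescribed state. For $l=1$ the assertions about $z_1$ and the followers hold within $2T$ rounds. A follower keeps its state until a stage with a different prescription begins.

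(d) A stage in which $S_l$ eventually stays at least $4/5$ ends.

**Proof.** By (6),

$$F_{z_l}=\eta^2\big(w_{l-1}-\tfrac12+3z_l\big)+O(\eta^3),\qquad
F_{w_l}=\eta^{24}\big(3z_l+S_l-\tfrac72\big)+\eta^2z_{l+1}. \tag{9}$$

Since $0\le S_l\le2.1$, assertion (a) follows from rule 2 by induction on the iterate.

Until $w_l$ reaches $2/5$, lemma 2(i) gives $r\le2\eta^{24}$ for this switch. Its slack therefore falls by $O(n\eta^{24})$ per round, and by $O(\eta)$ in $100T$ rounds. Since $b=1+r-a$, this proves (b).

For $z_l\ge0.19$, the force on $z_l$ is at least $\eta^2/20$, whatever the value of $w_{l-1}$. Once $z_l$ reaches $1/5$, rule 1 keeps it above $0.19$ and turns it on in $O(\eta^{-2})$ rounds. It then turns $w_{l-1}$ on. For $l=1$, use $w_0=1$ after the first $T$ rounds.

From then until the end of the stage, the inner sum in the second line of (6) differs from $v_l^X$ by at most $1/5+O(\eta)$. The other forces on a follower are $O(\eta\kappa_X)$. Rules 1 and 2 therefore give the prescribed state. If $v^X_{l+1}=v^X_l$, then $z_{l+1}$ does not occur in the sum, so the state persists into the next stage. This proves (c).

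For (d), rule 1 and (9) raise first $w_l$ and then $z_{l+1}$. ∎

The *nominal value* of a correction is obtained by replacing each switch in (5) by $1$ if it is on and by $0$ if it is off. Put

$$R^*=1+\eta^5-e_R^*,\qquad\mu=\frac{R^*}{1+\eta^5}=1+O(s).$$

For a test for $u$, let $a,b$ be the two variables of $C_u$. Using nominal values at the end of the set stage, define

$$\Delta'_u=y'_u+e_a^*-e_b^*,\qquad\Delta_u=y_u-e_u^*-(\mu-1)q_u,$$

$$
Z=\begin{cases}
\Delta'_u&\text{in a zeroing test},\\
\Delta'_u+\eta^4\max(\Delta_u,-\mu q_u)-\eta^{33}R^*&\text{in a measuring test}.
\end{cases}\tag{10}
$$

**Lemma 5.** Every test ends with one of two answers, which is then retained:

- *yes*: $Y,P$ are on and $N$ is off;
- *no*: $Y,P$ are off and $N$ is on.

The answer is yes if $Z\ge\eta^{34}$, and no if $Z\le-\eta^{34}$.

**Proof.** Use induction on the tests. The relevant forces are

$$
\begin{aligned}
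F_Y&=\eta^{20}\big(C+E-\tfrac32+3Y\big)+\eta^{19}P-\eta^{21}N,\\
F_P&=\eta^{19}\big(Y-\tfrac45\big)+O(\eta^{20}),\\
F_N&=\eta^{21}\big(\tfrac15-Y\big)+O(\eta^{24}).
\end{aligned}\tag{11}
$$

Before the fire stage $E<1/5$, so $Y$ and $P$ stay off. The detector $P$ stays off at least until $Y$ reaches $0.6$. The set and fire stages end by lemma 4(d).

*An answer is reached.* If $Y$ ever reaches $0.6$, rule 1 keeps it above $0.59$, whatever $C$ and $E$ do subsequently. Indeed $C\ge0$ and $E\ge-O(\eta^2)$ from the fire stage on. Within $T$ rounds the answer is yes, and (11) preserves it.

After $T$ rounds of the check stage, the clamp $H'_u$ is on and $E=O(\eta^2)$. After another $T$ rounds, $C$ is off. Suppose that the slack of $Y$ is at least $0.6$ at some time thereafter. By (8) and rule 2, $Y$ stays below $0.42$, and within $T$ rounds the answer is no. Later rises of $C$ cannot change this answer, since $C+E<1.1$.

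Call either event a *decision*. Lemma 2(i) gives $r\ge-O(\eta^{19})$ for $Y$, because $Y$ was off throughout stage $1$. Hence, after $2T$ rounds of the check stage and before a decision, both $Y$ and its slack lie in $[0.39,0.6]$.

If there is still no decision $T$ rounds later, then $P=N=0$, and the force on the current $w_l$ is negative until there is one. By the estimate in the proof of lemma 4(b), followed by rule 2, the slack of $w_l$ stays above $0.9$ until the decision. Thus the stage lasts at least $100T$ rounds after a decision, and then ends by lemma 4(d).

Suppose that there is never a decision. Then both variables of $Y$ are interior at $\bar x$. Let $v$ be the direction that increases $Y$ by one and decreases its slack by one. By (3) and (6), for small $t\ne0$,

$$f(\bar x+tv)+f(\bar x-tv)-2f(\bar x)\le(-3\eta^{20}+2\eta^{36})t^2<0.$$

This contradicts local minimality.

*The answer is correct.* At the end of the set stage, all comparators are off. By lemma 1, every variable of $V_{j+1}$ whose clamp is on is zero. The slack $a$ of $C$ is within $2\nu$ of $1-e_a^*$.

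In a zeroing test, $u=R=0$. In a measuring test, $R$ is on, and lemma 1 gives

$$R=R^*+O(\nu),\qquad d_uu=(\mu q_u+\Delta_u)_++O(\nu). \tag{12}$$

These estimates persist through the test as long as $C$ and the current $P$ stay zero. If $C$ rises while $P=0$, it can only push $u$ up and push $R$ and $a$ down. The corresponding one-sided estimates therefore still persist.

By (8), the corrections differ from their nominal values by $O(\nu)$. The terms $\eta^{20}(Y-P)$ from earlier tests also contribute only $O(\nu)$ to the force on $C$.

Let $Z\le-\eta^{34}$. While $C=Y=P=0$, the derivative of the objective with respect to $C$ is at least $-Z-O(\nu)>0$, and $F_Y\le-\eta^{20}/3$. All three variables therefore stay zero, and the answer is no.

Let $Z\ge\eta^{34}$. After $T$ rounds of the fire stage, $H'_u=0$. Until $Y$ reaches $0.6$, lemma 2(ii) applies to $C$ with

$$\alpha_0=e_a^*-2\nu,\qquad\varphi=\eta^{34}/2,\qquad\gamma=\eta^6.$$

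Within $T$ further rounds, $C\ge0.99$. Since $E\ge0.8$, we then have $F_Y\ge\eta^{20}/5$. Thus $Y$ reaches $0.6$ before the fire stage ends, and the answer is yes. ∎

**Lemma 6.** After all tests, once the last marker is on, $|\Delta_u|\le3\eta^{29}$ for every $u\in V_{j+1}$.

**Proof.** Initially $|\Delta'_u|,|\Delta_u|\le2s$. By (5), the $d$-th test subtracts $2^{1-d}s$ from the relevant correction if its answer is yes, and adds that amount otherwise.

Suppose that the answer agrees with the sign of the error whenever the error has modulus at least $\tau$. By induction, the error after $d$ tests is then at most $2^{1-d}s+\tau$.

For the zeroing tests, lemma 5 permits $\tau=\eta^{34}$. They end with $|\Delta'_u|\le2\eta^{34}$. In a measuring test, (10) now gives $Z\le-\eta^{34}$ if $\Delta_u\le0$, and $Z\ge\eta^{34}$ if $\Delta_u\ge2\eta^{29}$. Thus $\tau=2\eta^{29}$ is permitted, and the assertion follows. ∎

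**Lemma 7.** Let level $j<J$ be started with unit $M$. At the beginning of each of its run stages, level $j+1$ is started with unit $\mu\theta M$. The run stage cannot end before level $j+1$ finishes, and it does end if that level finishes.

**Proof.** In the load and run stages, all comparators of level $j$ are off. By lemmas 3 and 6, the derivative with respect to $u\in V_{j+1}$, in the unit $M$, is

$$(Q'x')_u-\mu q_u+O(\eta^{29})+10\theta H_u, \tag{13}$$

where $Q'$ is the Hessian of $f_{j+1}$. For $u=z'$ there is a further term $O(\eta^{20})$ from the run signals.

Divide by $\mu\theta$. The first two terms of (13) become $\nabla f_{j+1}$ in the new unit. The error becomes $O(\eta^{26})\le s$, and the further term becomes $O(\eta^{17})$.

The clear stage sets all of $V_{j+1}$ to zero. The load stage releases only the slacks of level $j+1$, which reach $1+O(\eta^{26})$ in the new unit by lemma 1. This gives (S1). The remaining clamp terms vanish within $T$ rounds of the run stage, which gives (S2).

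Until level $j+1$ finishes, the run signal is less than $0.21$. By (9), the current $w_l$ stays off, so the stage continues. After $T$ rounds, lemmas 4 and 5 put the clock, followers, latches and detectors in fixed states. The reference and comparators are held off. Together with (S3) for level $j$, this gives (S3) for level $j+1$.

Formula (13) and the bounds of lemma 3 for level $j$ remain valid for the whole run stage. If level $j+1$ finishes, the argument of lemma 4(c) therefore turns $z'$ on and keeps it on during that stage. Then $S_l\ge4/5$, and the stage ends by lemma 4(d). ∎

Since $\mu=1+O(s)$ and $J\le\log n$, all units lie in the range stated at the beginning of this section.

For the first pair $(Q,c)$, level $J$ finishes whenever it is started, by lemma 4(d). Downward induction using lemmas 5 and 7 shows that a started level $j$ also finishes, and only after $\rho^{J-j}$ disjoint runs of level $J$. In each such run, the last clock variable of level $J$ leaves its lower bound. By (7), more than $K_n$ iterations and at least $K_n$ changes of the active set occur before level $0$ finishes.

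Until then, the last clock variable of level $0$ is below $1/15$ in the original scale. Afterwards it turns on and stays on, because (9) holds at level $0$ for all time. Its value at $\bar x$ is therefore at least $1/3$. This proves (i).

For the second pair, lemmas 5 and 7 start the levels $1,\dots,J$ in turn. Since $S_1=0$ at level $J$, its switch $w_1$ stays off forever, and no level finishes. The slack of this switch stays between $(1-2s)M$ and $2M$, where

$$0<2M\le\theta^J\le1/K_n.$$

This proves (ii), and the theorem follows. ∎

## 5. Examples

**Gaussian perturbation.** Add independent centred normal variables of standard deviation $\sigma=n^{-38}$ to all entries of $c$ and all upper triangular entries of $Q$, keeping $Q$ symmetric. With probability at least $1-e^{-n}$, they all have modulus at most $n^{-37}/2$. In that event (3) holds.

Count failure to converge to a local minimizer as infinite time. By part (i), the number of iterations needed to come within distance $1/4$ of the limit is not bounded by any polynomial in $n$ and $1/\sigma$, even in median.

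**Squared slack variables.** Let $\psi$ be admissible and three times continuously differentiable, and let $\bar x$ be as in part (ii). Following [11], write the bounds as

$$-x_i+t_i^2=0,\qquad x_i-1+(t'_i)^2=0.$$

Let $p$ and $A$ be the gradient and Hessian of the Lagrangian in all variables and multipliers.

For the index $i$ of part (ii), the lower bound is inactive, so its multiplier vanishes. The column of $A$ belonging to $t_i$ then has the single nonzero entry $2t_i$. Hence the least singular value of $A$ is at most $2K_n^{-1/2}$.

The iteration of [11] subtracts $\alpha Ap/\|A\|_F^2$ from the current point, where $0<\alpha<2$ and $\|A\|_F\ge1$ is the Frobenius norm. Its Jacobian at the solution is

$$I-\alpha A^2/\|A\|_F^2,$$

which has an eigenvalue at least $1-8/K_n$. At the minimizer selected by (2), its local contraction factor is thus superpolynomially close to one, or equal to one, for every such perturbation.

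## 6. Remark

The theorem concerns the iterations (2), with steps satisfying (a) and (b), from a specified starting point. It makes no assertion about methods using momentum, longer steps or noise injected at each iteration. Nor does it assert that (1) is hard for every algorithm. For the iteration of [11], only the local consequence in §5 is claimed.

The proof leaves open the possibility that a latch never decides. In that case no accumulation point is a local minimizer. The probability of this event has not been estimated, since it is a failure of the method in any case.

The result is asymptotic, and the exponent $36$ has not been optimized. Whether (2) has a matching quasi-polynomial upper bound under Gaussian perturbation is not settled here.

## References

[1] Ahmadi, A.A. and J. Zhang, "On the Complexity of Finding a Local Minimizer of a Quadratic Function over a Polytope," Math. Programming, 195(2022), 783–792.

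[2] Angel, O., S. Bubeck, Y. Peres and F. Wei, "Local Max-Cut in Smoothed Polynomial Time," Proc. 49th ACM Symposium on Theory of Computing, 2017.

[3] Bertsekas, D.P., "On the Goldstein–Levitin–Polyak Gradient Projection Method," IEEE Trans. Automatic Control, 21(1976), 174–184.

[4] Cortild, D. and C. Cartis, "From Worst-Case to Smoothed Complexity in Continuous Optimization," arXiv:2611.14282, 2026.

[5] Du, S.S., C. Jin, J.D. Lee, M.I. Jordan, B. Póczos and A. Singh, "Gradient Descent Can Take Exponential Time to Escape Saddle Points," Advances in Neural Information Processing Systems, 30(2017).

[6] Fearnley, J., P.W. Goldberg, A. Hollender and R. Savani, "The Complexity of Computing KKT Solutions of Quadratic Programs," Proc. 56th ACM Symposium on Theory of Computing, 2024; arXiv:2311.13738.

[7] Hopfield, J.J., "Neurons with Graded Response Have Collective Computational Properties like Those of Two-State Neurons," Proc. Nat. Acad. Sci. USA, 81(1984), 3088–3092.

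[8] Klee, V. and G.J. Minty, "How Good Is the Simplex Algorithm?" in Inequalities III, Academic Press, New York, 1972, 159–175.

[9] Marino, L.R., "General Theory of Metastable Operation," IEEE Trans. Computers, C-30(1981), 107–115.

[10] Michel, L. and A. Scott, "Superpolynomial Smoothed Complexity of 3-FLIP in Local Max-Cut," arXiv:2310.19594.

[11] Mine, H., K. Ohno and T. Noda, "An Iteration Method for Nonlinear Programming Problems," J. Operations Research Soc. Japan, 19(1976), No. 2.

[12] Spielman, D.A. and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," J. ACM, 51(2004), 385–463.

[13] Spingarn, J.E. and R.T. Rockafellar, "The Generic Nature of Optimality Conditions in Nonlinear Programming," Math. Operations Research, 4(1979), 425–430.
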